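# Exponential protection of a qubit in a lossy oscillator by reservoir engineering: one dissipation channel is necessary and sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many engineered dissipation channels are needed to protect a qubit exponentially well against photon loss in a harmonic oscillator.

One is enough. For every Gottesman-Kitaev-Preskill (GKP) code, on any number of modes, we give one explicit jump operator and a time-independent Hamiltonian depending on a small parameter $\gamma$. A codeword with $O(1/\gamma)$ photons then suffers a logical error at most $C(1+t)e^{-c/\gamma}$, provided the loss rate satisfies $0<\kappa\le c\gamma^2$. The constants depend on the code.

This channel cannot be removed. In a single lossy mode, for any code and any sequence of instantaneous unitaries, storage with average fidelity above $99.9\%$ lasts at most $\max(100,30\ln D)/\kappa$, if more than $99\%$ of the final state lies in $D$ levels. One sufficiently strong channel thus turns a lifetime logarithmic in the photon number into an exponential one.

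## 1. INTRODUCTION

The GKP code [1] stores a qubit in grid states of one oscillator, and reservoir engineering offers a way to correct its errors without measurements. Each engineered dissipation channel has a cost, since it requires either its own damped buffer mode or a share of a switching cycle.

Royer, Singh and Girvin [2] introduced two dissipators built from modular quadratures. Sellem et al. [3] proposed four trigonometric dissipators suited to Josephson circuits. They found exponentially small logical error rates, by spectral analysis for quadrature noise and numerically for photon loss. Robin, Rouchon and Sellem [4] reduced this scheme to two dissipators with half the spatial frequency. Their simulations give an error rate that is only a power of the loss rate, which suggests a trade-off between simplicity and protection.

Other works couple a GKP Hamiltonian to a frequency-selective thermal bath and obtain Arrhenius laws [5, 6]. General bounds on autonomous error correction are available for recovery processes adapted to the Knill-Laflamme conditions [7, 8].

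Here we ask for the smallest number of channels compatible with exponential protection. Counting stabilizers suggests two per mode. On the other hand, loss itself removes entropy, and in a large qubit register amplitude damping can replace all fresh ancillas [9]. The answer might therefore be zero. We prove that it is one.

For the square GKP qubit, our dynamics is

$$
L=\sin(\eta q)+i\epsilon p,\qquad H=\epsilon\big(q\sin(\eta q)+p\sin(\eta p)\big),\qquad \eta=2\sqrt\pi. \tag{1}
$$

Theorem 1 shows that, for small $\epsilon$ and loss rate $0<\kappa\le c\epsilon^2$, a finite-energy codeword keeps its logical content for a time $e^{c/\epsilon}$. Small displacements are corrected along the way. The theorem covers all GKP codes and is proved in infinite dimension. It concerns initial states near the code, and makes no claim about preparation from the vacuum.

Theorem 2 treats one mode with no engineered channel, for arbitrary codes, decoders and unitary controls. At $99.9\%$ fidelity, the storage time is at most logarithmic in the number of levels holding $99\%$ of the final state. The mechanism is an entropy balance. Preserving a qubit forces the vacuum noise to inject entropy at a rate of at least $\kappa\ln3$, while the damping extracts it at rate $\kappa$, and $\ln 3>1$.

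Sec. 2 fixes notation and Sec. 3 defines the dynamics. Sec. 4 gives a Lyapunov estimate, from which Sec. 5 derives the protection theorem. Sec. 6 proves the converse and shows that its logarithm is nearly attained. Sec. 7 treats a physical buffer mode without adiabatic elimination. Two technical lemmas are proved in the Appendix.

## 2. Gottesman-Kitaev-Preskill spaces and syndrome modes

Consider $n$ modes with annihilation operators $a_l=(q_l+ip_l)/\sqrt2$ and total photon number $N$. Put $m=2n$. A GKP code is given by linearly independent real linear combinations $\theta_1,\dots,\theta_m$ of the quadratures, with $[\theta_j,\theta_k]\in2\pi i\mathbb Z$. Its stabilizers are the $e^{i\theta_j}$, and its logical dimension is denoted by $d$. Define quadratures $\xi_k$ and a real matrix $\beta$ by

$$
[\theta_j,\xi_k]=i\delta_{jk},\qquad [\xi_k,\xi_l]=i\beta_{kl}.
$$

For the square qubit, $\theta=(\eta q,\eta p)$ and $\xi=(p/\eta,-q/\eta)$. Below, $c$ and $C$ are positive constants that depend only on the code and may change from line to line.

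We use the stabilizer subsystem decomposition of Shaw, Doherty and Grimsmo [10, Secs. II and IV] in the following form. Let $|\bar\psi\rangle$ be the ideal codeword of $\psi\in\mathbb C^d$. For a small enough cube $\Omega=(-3z_0,3z_0)^m$,

$$
W(\psi\otimes\phi)=\mathrm{const}\cdot\int_\Omega\phi(z)\,e^{-iz\cdot\xi}|\bar\psi\rangle\,dz
$$

defines an isometry from $\mathbb C^d\otimes L^2(\Omega)$ to $L^2(\mathbb R^n)$. The ideal decoding channel $\mathcal R$ satisfies $\mathcal R(W(\mu\otimes\omega)W^\dagger)=\mu$ for all states $\mu,\omega$.

On $\mathbb C^d\otimes C_c^\infty(\Omega)$, the map $W$ takes values in the Schwartz space. There, the Weyl relations and an integration by parts give

$$
e^{i\theta_j}W=We^{iz_j},\qquad \xi_kW=W\hat\xi_k,\qquad \hat\xi_k=-i\partial_{z_k}+\tfrac12(\beta z)_k. \tag{2}
$$

The right-hand operators act trivially on $\mathbb C^d$. A hat will denote the substitution $\sin\theta_j\to\sin z_j$, $\xi_k\to\hat\xi_k$. Hatted operators are regarded as acting on all of $L^2(\mathbb R^m)$.

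For the square qubit, these facts can be checked directly. Write $z=(\eta x,\eta y)$ with $|x|,|y|<\sqrt\pi/2$. Then

$$
W(|j\rangle\otimes\phi)(k\sqrt\pi+x)=\pi^{-1/4}\int\phi(x,y)\,e^{iy(k\sqrt\pi+x/2)}\,dy
$$

for integers $k\equiv j \pmod 2$, and the function vanishes for the other $k$. With the measure $dx\,dy$ this map is unitary, by Parseval's identity. The Pauli operators of the first factor are the logical observables $\mathbf Z=\operatorname{Sign}\cos(\sqrt\pi q)$ and $\mathbf X=\operatorname{Sign}\cos(\sqrt\pi p)$ of [3, 4].

Fix a smooth function $0\le\chi\le1$, equal to $1$ on $[-z_0,z_0]^m$ and supported in $(-2z_0,2z_0)^m$. For $\gamma>0$, we encode a logical state $\mu$ as

$$
\mathcal E(\mu)=W(\mu\otimes|\phi_0\rangle\langle\phi_0|)W^\dagger,\qquad \phi_0\propto\chi(z)e^{-|z|^2/2\gamma}.
$$

For the square qubit, these codewords differ by $O(e^{-c/\gamma})$ from the normalized states $e^{-\Delta N}|\bar\psi\rangle$, where $\gamma=2\eta^2\tanh(\Delta/2)$; see [10, Eqs. (20)–(21)].

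Finally, set

$$
X_j=z_j/\sqrt\gamma,\qquad P_j=-i\partial_{X_j},\qquad b_j=\frac{X_j+iP_j}{\sqrt2},\qquad K=\sum_jb_j^\dagger b_j.
$$

We call the $b_j$ the syndrome modes. Their vacuum is the Gaussian appearing in $\phi_0$.

## 3. ONE-DISSIPATOR DYNAMICS

With $\mathcal D[J]\rho=J\rho J^\dagger-\frac12\{J^\dagger J,\rho\}$, we study

$$
\frac{d\rho}{dt}=\mathcal L(\rho)=-i[H,\rho]+\mathcal D[L]\rho+\kappa\sum_{l=1}^n\mathcal D[a_l]\rho, \tag{3}
$$

where

$$
L=\sin\theta_1+i\gamma\xi_1,\qquad H=\gamma\sum_{j=1}^{m-1}\big(\xi_j\sin\theta_{j+1}-\xi_{j+1}\sin\theta_j\big).
$$

For the square qubit and $\gamma=\eta\epsilon$, this is (1).

Let $J$ run over the jump operators $L$ and $\sqrt\kappa a_l$, and put $G=-iH-\frac12\sum_JJ^\dagger J$. Since $\kappa>0$, the quadratic form of $-G$ on the domain of $N^{1/2}$ is closed and sectorial, with nonnegative real part. Hence $G$ generates a contraction semigroup, and Davies' construction [11] gives the minimal solution $e^{t\mathcal L}$ of (3). We use two of its properties. It is a contraction semigroup in trace norm, and its generator is given by (3) on finite-rank operators built from Schwartz functions.

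To see why one channel can suffice, define

$$
s_j=\frac{\sin(\sqrt\gamma X_j)}{\sqrt\gamma},\qquad w_j=\sqrt\gamma\,\hat\xi_j=P_j+\frac\gamma2(\beta X)_j.
$$

Then

$$
\frac{\hat L}{\sqrt\gamma}=s_1+iw_1,\qquad \frac{\hat H}{\gamma}=\sum_{j<m}(w_js_{j+1}-w_{j+1}s_j),\qquad \frac{\sqrt\kappa\,\hat a_l}{\sqrt\gamma}=\frac{\sqrt\kappa}{\gamma}\sum_kc_{lk}w_k, \tag{4}
$$

with fixed coefficients $c_{lk}$. Replacing $(s_j,w_j)$ by $(X_j,P_j)$ and dropping the loss leaves $\gamma\mathcal L_0$, where

$$
\mathcal L_0=-i[H_0,\cdot\,]+2\mathcal D[b_1],\qquad H_0=i\sum_{j<m}(b_j^\dagger b_{j+1}-b_{j+1}^\dagger b_j).
$$

This is a chain of beam splitters damped at one end. Cooling a chain of physical oscillators in this way is a known method for preparing Gaussian states [12]. Here the sites of the chain are the syndromes of the code, so each syndrome serves as the buffer of the next. The following two sections control the nonlinear terms, the loss and the boundary of $\Omega$.

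## 4. A priori estimates

We have $-iH_0-b_1^\dagger b_1=\sum_{jk}A_{jk}b_j^\dagger b_k$, where the nonzero entries of $A$ are

$$
A_{11}=-1,\qquad A_{j,j+1}=1,\qquad A_{j+1,j}=-1.
$$

If $Av=\lambda v$, then $|v|^2\operatorname{Re}\lambda=-|v_1|^2$. Moreover, $v_1=0$ forces $v=0$, row by row. All eigenvalues of $A$ therefore have negative real part, and

$$
Q=\int_0^\infty e^{tA^T}e^{tA}\,dt>0,\qquad A^TQ+QA=-I.
$$

Let $R=I+Q$, with extreme eigenvalues $1<\lambda_-\le\lambda_+$. Our Lyapunov operator is

$$
V=\exp\Big(\sum_{jk}(\ln R)_{jk}b_j^\dagger b_k\Big).
$$

It commutes with $K$ and satisfies $\lambda_-^K\le V\le\lambda_+^K$. Using $Vb_j^\dagger=\sum_kR_{kj}b_k^\dagger V$ and $A+A^T=-2e_1e_1^T$, we find, on vectors with finitely many excitations,

$$
\mathcal L_0^*(V)=\sum_{jk}(RA+A^TR+2e_1e_1^T)_{jk}\,b_j^\dagger Vb_k=-\sum_jb_j^\dagger Vb_j.
$$

Consequently

$$
V^{-1/2}\mathcal L_0^*(V)V^{-1/2}=-\sum_{jk}(R^{-1})_{jk}b_j^\dagger b_k\le-K/\lambda_+. \tag{5}
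$$

Let $0<r\le\min(1,z_0/4)$ and $\gamma\le r^2$. Let $M$ be the largest integer with $\gamma(M+1)\le r^2$, and let $\Pi$ project onto $K\le M$. For an operator $B$, write $B^\pm=V^{\pm1/2}BV^{\mp1/2}$. Put $\nu=(K+1)^{1/2}$.

**Lemma 1 (Nonlinear terms).** *With $C$ independent of $r$ and $\gamma$, every $\psi\in\operatorname{Ran}\Pi$ satisfies*

$$
\|X_j^\pm\psi\|+\|P_j^\pm\psi\|\le C\|\nu\psi\|,\qquad \|(s_j-X_j)^\pm\psi\|+\|(w_j-P_j)^\pm\psi\|\le Cr^2\|\nu\psi\|.
$$

*If $B$ is a product of at most two of the $s_j,w_k$, then $\|B\Pi\|+\|B^+\Pi\|\le C(M+1)$.*

The proof is in the Appendix.

Let $\mathcal L_M$ be the Lindblad generator on the finite-dimensional space $\operatorname{Ran}\Pi$ with Hamiltonian $H_M=\Pi\hat H\Pi$ and jumps $J_M=\Pi\hat J\Pi$. Set $G_M=-iH_M-\frac12\sum_JJ_M^\dagger J_M$.

**Lemma 2 (Exponential moment).** *If $r$ and $\kappa/\gamma^2$ are smaller than a constant depending on the code, every trajectory of states $\omega_t=e^{t\mathcal L_M}\omega_0$ satisfies*

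$$
c\operatorname{Tr}(K\omega_t)\le\ln\operatorname{Tr}(V\omega_t)\le C+e^{-c\gamma t}\ln\operatorname{Tr}(V\omega_0). \tag{6}
$$

*Proof.* For $\psi\in\operatorname{Ran}\Pi$, the expectation of $V^{-1/2}\mathcal L_M^*(V)V^{-1/2}$ equals

$$
2\operatorname{Im}\langle\psi,\hat H^+\psi\rangle+\sum_J\Big(\|\Pi\hat J^+\psi\|^2-\operatorname{Re}\langle\Pi\hat J^-\psi,\Pi\hat J^+\psi\rangle\Big).
$$

Insert (4) and write $\langle\psi,(w_js_k)^+\psi\rangle=\langle w_j^-\psi,s_k^+\psi\rangle$. By Lemma 1, replacing $(s_j,w_j)$ by $(X_j,P_j)$ and deleting the loss changes this expression by at most

$$
C\gamma(r^2+\kappa/\gamma^2)\|\nu\psi\|^2.
$$

After this replacement the projectors have no effect, because $b_1^\pm$ is a combination of annihilation operators. What remains is $\gamma$ times the expectation of the left side of (5). If $C(r^2+\kappa/\gamma^2)\le1/(2\lambda_+)$, we obtain

$$
\mathcal L_M^*(V)\le\frac{\gamma}{2\lambda_+}(1-K)V.
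$$

Now $KV\ge V\ln V/\ln\lambda_+$. By Jensen's inequality, $y=\ln\operatorname{Tr}(V\omega_t)$ therefore satisfies

$$
\dot y\le\frac{\gamma}{2\lambda_+}\Big(1-\frac{y}{\ln\lambda_+}\Big).
$$

This gives the second inequality in (6). The first follows from $V\ge\lambda_-^K$ and Jensen's inequality. ∎

From now on $r$ is fixed as in Lemma 2, so that $M$ is of order $1/\gamma$.

## 5. Protection against photon loss

The next lemma bounds the errors caused by the two cutoffs $\Pi$ and $\chi$. It is also proved in the Appendix.

**Lemma 3 (Cutoff errors).** *Let $B$ be $G$ or one of the jumps $J$, and put $E_B=\hat B\chi\Pi-\chi B_M$. There is $c_1>0$ such that*

$$
\|E_BV^{-1/2}\|+\|(1-\chi)\Pi\|\le Ce^{-c_1/\gamma}.
$$

**Theorem 1 (One channel suffices).** *For every GKP code there are $c,C>0$ with the following property. Assume*

$$
0<\gamma\le c,\qquad 0<\kappa\le c\gamma^2,\qquad u\in\mathbb R^m,\quad |u|\le c.
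$$

*Let $\rho_t$ solve (3) from the displaced codeword $\rho_0=e^{-iu\cdot\xi}\mathcal E(\mu)e^{iu\cdot\xi}$. Then there are states $\tilde\omega_t$ on $L^2(\Omega)$, independent of $\mu$, such that $\tilde\rho_t=W(\mu\otimes\tilde\omega_t)W^\dagger$ satisfies, for all $t\ge0$,*

$$
\|\mathcal R(\rho_t)-\mu\|_1\le\|\rho_t-\tilde\rho_t\|_1\le C(1+t)e^{-c/\gamma}, \tag{7}
$$

$$
\gamma^2\operatorname{Tr}(N\tilde\rho_t)+\sum_j\operatorname{Tr}\big((1-\cos\theta_j)\tilde\rho_t\big)\le C\big(\gamma+|u|^2e^{-c\gamma t}\big). \tag{8}
$$

*The same bounds hold when $\mu$ is entangled with an idle reference system.*

Eq. (7) bounds all logical errors at once. Eq. (8) says that every syndrome relaxes at a rate of order $\gamma$, although only $\theta_1$ appears in the sine in $L$.

*Proof.* We build an approximate solution of (3) that acts trivially on the logical factor. A comparison of this kind, with a Gibbs state of the syndrome, is used in [6].

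*Initial state.* Let $g$ be the vacuum of the syndrome modes. Then $g_u=e^{-iu\cdot\hat\xi}g$ is a coherent state whose amplitude satisfies $|\alpha|^2\le C|u|^2/\gamma$. Hence

$$
\langle g_u,Vg_u\rangle=e^{\alpha^\dagger Q\alpha}\le e^{C|u|^2/\gamma},\qquad \|(1-\Pi)g_u\|^2\le\lambda_-^{-M}e^{C|u|^2/\gamma}.
$$

For small $|u|$, the last quantity is $O(e^{-c/\gamma})$. Let $\omega_0$ be the pure state proportional to $\Pi g_u$, and define

$$
\omega_t=e^{t\mathcal L_M}\omega_0,\qquad W_\chi=W\chi\Pi,\qquad \rho'_t=W_\chi(\mu\otimes\omega_t)W_\chi^\dagger.
$$

For $|u|\le z_0$, the function $e^{-iu\cdot\hat\xi}\phi_0$ is supported in $\Omega$ and is the syndrome state of $\rho_0$. By Lemma 3, both this function and $\chi\Pi g_u$ are within $Ce^{-c/\gamma}$ of $g_u$. Thus $\|\rho_0-\rho_0'\|_1\le Ce^{-c/\gamma}$.

*Evolution.* By (2), $BW_\chi=W_\chi B_M+WE_B$ for $B=G$ and $B=J$. Writing $\Xi=\mu\otimes\omega_t$, we get

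$$
\mathcal L(\rho_t')-\dot\rho_t'=WE_G\Xi W_\chi^\dagger+W_\chi\Xi(WE_G)^\dagger+\sum_J\Big(WE_J\Xi(JW_\chi)^\dagger+W_\chi J_M\Xi(WE_J)^\dagger\Big).
$$

Lemma 1 gives $\|JW_\chi\|+\|J_M\|\le C/\gamma$. In Hilbert–Schmidt norm, Lemmas 2 and 3 give

$$
\|E_B\,\omega_t^{1/2}\|_2\le\|E_BV^{-1/2}\|\operatorname{Tr}(V\omega_t)^{1/2}\le Ce^{-(c_1-C|u|^2)/\gamma}.
$$

For small $|u|$, Hölder's inequality therefore yields $\|\mathcal L(\rho'_t)-\dot\rho'_t\|_1\le Ce^{-c/\gamma}$, uniformly in $t$.

The curve $\rho'_t$ is smooth and lies in a fixed finite-dimensional subspace of the domain of $\mathcal L$. Duhamel's formula and contractivity give

$$
\|\rho_t-\rho_t'\|_1\le C(1+t)e^{-c/\gamma}.
$$

Take $\tilde\omega_t=\chi\omega_t\chi/\operatorname{Tr}(\chi\omega_t\chi)$. The denominator is $1-O(e^{-c/\gamma})$ by Lemma 3. Since $\mathcal R(\tilde\rho_t)=\mu$, this proves (7). None of these estimates is affected by a reference system.

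*Moments.* For $\psi\in\operatorname{Ran}\Pi$ we have $\|\hat\xi_k\chi\psi\|^2\le C\gamma^{-1}\|\nu\psi\|^2$. We also have $1-\cos z_j\le\gamma X_j^2/2$. The left side of (8) is thus at most $C\gamma\operatorname{Tr}((K+1)\omega_t)$, and (6) concludes the proof. ∎

**Corollary 1.** *Take the square qubit, $u=0$, $\kappa=c\gamma^2$ and $\gamma$ small. Up to time $T=e^{c/2\gamma}$, the average logical fidelity exceeds $0.999$, and the first $D=O(1/\gamma)$ Fock levels carry more than $99\%$ of $\rho_t$. In particular, for some $c'>0$,*

$$
\kappa T\ge e^{c'D},\qquad T\ge e^{c'/\sqrt\kappa}.
$$

*Proof.* Apply Markov's inequality to $N$ in the state $\tilde\rho_t$, using (8), and then apply (7). ∎

## 6. Storage without engineered dissipation

We now consider a single mode and an arbitrary code. Call a channel *non-cooling* if its Kraus operators satisfy $\sum_iK_iK_i^\dagger\le\mathrm{Id}$. This class contains all unitaries. It also contains dephasing, random displacements, unread projective measurements and quantum-limited amplifiers.

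A *non-cooling protocol* has three stages:

1. An arbitrary channel encodes a qubit in the mode.
2. The loss $e^{t\kappa\mathcal D[a]}$ acts for a total time $T$, interrupted by any finite number of instantaneous non-cooling channels.
3. An arbitrary channel decodes the qubit.

There is no restriction on the strength or frequency of the controls, or on the energy at intermediate times.

Bounding storage time through entropy growth goes back to [13] and [9], for unital noise. Loss is not unital, so the growth must be deduced from the presence of the qubit. We use a Rényi entropy, which avoids any assumption on the tail of the photon distribution. The first lemma is a de Bruijn-type inequality (compare [14]), obtained from a scalar estimate of Stroock–Varopoulos type.

**Lemma 4 (Entropy balance).** *Let $\rho\ge0$ be supported on finitely many Fock levels and evolve by $\dot\rho=\kappa\mathcal D[a]\rho$. For $0<s\le1$, put $B=\rho^{(1+s)/2}$ and $\zeta=\operatorname{Tr}\rho^{1+s}=\|B\|_2^2$. Then*

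$$
\dot\zeta\le s\kappa\big(\zeta-\|[a,B]\|_2^2\big).
$$

*Proof.* In an eigenbasis of $\rho$ on the full space, with eigenvalues $p_i$,

$$
\dot\zeta=(1+s)\kappa\sum_{ij}|a_{ij}|^2p_j(p_i^s-p_j^s).
$$

For $x\ge0$, the quantity $(x^v-1)/v$ is nondecreasing in $v>0$. Comparing $v=s$ with $v=(1+s)/2$ at $x=p_i/p_j$ gives

$$
(1+s)p_j(p_i^s-p_j^s)\le s\Big[p_i^{1+s}-p_j^{1+s}-\big(p_i^{(1+s)/2}-p_j^{(1+s)/2}\big)^2\Big].
$$

This also holds when $p_j=0$. Sum against $|a_{ij}|^2$. The first difference gives $\operatorname{Tr}(\rho^{1+s}[a,a^\dagger])=\zeta$, and the square gives $\|[a,B]\|_2^2$. ∎

The second lemma says that three Pauli observables cannot all vary slowly in phase space. It rests on the familiar fact that measuring a qubit, here by heterodyne detection, shrinks its Bloch vector on average by a factor of at least three [15].

**Lemma 5 (Phase-space gradient of a qubit).** *Let $B\ge0$ be nonzero and let $O_1,O_2,O_3$ be Hermitian, all supported on finitely many Fock levels. Assume $\|\sum_kv_kO_k\|\le1$ for every real unit vector $v$. Put*

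$$
S_k=\tfrac12(O_kB+BO_k),\qquad h=\frac{\sum_k\|S_k\|_2^2}{3\|B\|_2^2}.
$$

*If $h>0$, then*

$$
\frac13\sum_k\|[a,O_kB]\|_2^2\ge\|B\|_2^2\;h\ln(3h).
$$

*Proof.* For $S$ with finite Fock support, let $\check S(\alpha)=\operatorname{Tr}(Se^{\alpha a^\dagger-\bar\alpha a})$. With coherent states $|\alpha\rangle$ and the measure $d^2\alpha/\pi$, Plancherel's formula gives

$$
\|S\|_2^2=\int|\check S|^2,\qquad \|[a,S]\|_2^2=\|[a^\dagger,S]\|_2^2=\int|\alpha|^2|\check S|^2,\qquad \int|\langle\alpha|S|\alpha\rangle|^2=\int e^{-|\alpha|^2}|\check S|^2.
$$

For each $\alpha$,

$$
\sum_k\langle\alpha|S_k|\alpha\rangle^2=\max_{|v|=1}\Big(\operatorname{Re}\langle\alpha|\sum_kv_kO_kB|\alpha\rangle\Big)^2\le\langle\alpha|B^2|\alpha\rangle.
$$

Integrate over $\alpha$ and apply Jensen's inequality to the probability density $\sum_k|\check S_k|^2/(3h\|B\|_2^2)$. This gives

$$
3h\exp\Big(-\frac{\sum_k\|[a,S_k]\|_2^2}{3h\|B\|_2^2}\Big)\le1.
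$$

Finally, $\|[a,BO_k]\|_2=\|[a^\dagger,O_kB]\|_2=\|[a,O_kB]\|_2$. Hence $\|[a,S_k]\|_2\le\|[a,O_kB]\|_2$, and the claim follows. ∎

**Theorem 2 (An engineered channel is necessary).** *Consider a non-cooling protocol on one mode with average fidelity $F>0.999$. Let $\rho_T$ be the state before decoding when the input qubit is maximally mixed. If some $D$-dimensional subspace carries more than $99\%$ of $\rho_T$, then*

$$
\kappa T\le\max(100,\;30\ln D).
$$

*In particular, if $\operatorname{Tr}(N\rho_T)\le\bar n$, then $\kappa T\le\max\big(100,\,30\ln(100\bar n+1)\big)$.*

*Proof.* Let $\Lambda$ be the resulting qubit channel and $\sigma_k$ the Pauli matrices. Put $f_k=\frac12\operatorname{Tr}(\sigma_k\Lambda(\sigma_k))$ and $f=\frac13\sum_kf_k$. Since $F=(1+f)/2$, we have $f>0.998$, and so $\delta:=1-f^2<0.004$. Suppose the conclusion fails, and set $s=1/(\kappa T)$. Then

$$
s<0.01,\qquad s\ln D<1/30.
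$$

*Step 1: reduction to finite dimension.* Follow the encoder and each control by $\rho\mapsto P\rho P$, where $P$ projects onto an initial segment of Fock levels. As $P\to\mathrm{Id}$, the outputs converge in trace norm. The strict inequalities on $f$ and on the weight of the subspace therefore persist for large $P$.

Loss preserves the range of $P$, so we may work on that space. The controls are now completely positive, trace non-increasing, and map $P$ below $P$.

Let $\rho_t$ and $\tau_k(t)$ be the images at time $t$ of $\mathrm{Id}/2$ and $\sigma_k/2$. Let $O_k(t)$ be the observable $\sigma_k$ propagated backwards from the output to time $t$. Then

$$
-\rho_t\le\tau_k\le\rho_t,\qquad \operatorname{Tr}(O_k\tau_k)=f_k,\qquad \Big\|\sum_kv_kO_k\Big\|\le|v|\quad(v\in\mathbb R^3).
$$

Define $B,\zeta,S_k,h$ from $\rho_t$ and $O_k(t)$ as in Lemmas 4 and 5.

*Step 2: bounds on $\zeta$.* A control transforms the spectrum of $\rho_t$ by a doubly substochastic matrix, so it cannot increase $\zeta$. The $D$ largest eigenvalues of $\rho_T$ sum to more than $0.99$. By convexity, $\zeta(T)\ge0.99^{1+s}D^{-s}$, and thus

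$$
-\ln\zeta(T)<0.044. \tag{9}
$$

Lemma 4 gives $\dot\zeta\le s\kappa\zeta$. Hence $\zeta(t)\ge e^{-1}\zeta(T)>1/3$ for all $t\le T$.

*Step 3: consequences of high fidelity.* Write $\tau_k=\sqrt\rho\,Y_k\sqrt\rho$ with $Y_k$ Hermitian and $\|Y_k\|\le1$. Let $S_k^0=\frac12\{O_k,\sqrt\rho\}$. In an eigenbasis of $\rho$, the Cauchy–Schwarz and arithmetic-geometric mean inequalities give

$$
f_k^2\le\Big(\sum_{ij}\sqrt{p_ip_j}\,|(O_k)_{ij}|^2\Big)\Big(\sum_{ij}\sqrt{p_ip_j}\,|(Y_k)_{ij}|^2\Big)\le\|S_k^0\|_2^2\le\operatorname{Tr}(\rho O_k^2). \tag{10}
$$

We also have the identity

$$
\zeta-\|S_k\|_2^2=\operatorname{Tr}\big((1-O_k^2)B^2\big)+\tfrac14\|[O_k,B]\|_2^2.
$$

Here $B^2\le\rho$. Moreover $\|[O_k,B]\|_2\le(1+s)\|[O_k,\sqrt\rho]\|_2$, because $x^{1+s}$ is $(1+s)$-Lipschitz on $[0,1]$. Comparing with the same identity at $s=0$, and using (10), we find $\zeta-\|S_k\|_2^2\le(1+s)^2(1-f_k^2)$. Therefore

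$$
h\ge1-(1+s)^2\delta/\zeta>0.987,\qquad h\ln(3h)>1.07. \tag{11}
$$

Next, during the loss we have $\dot O_k=-\kappa\mathcal D^*[a]O_k$, so

$$
\frac d{dt}\operatorname{Tr}(\rho O_k^2)=\kappa\,\|[a,O_k]\sqrt\rho\|_2^2.
$$

At a control, $\operatorname{Tr}(\rho O_k^2)$ cannot decrease, by the Kadison–Schwarz inequality. By (10), it stays between $f_k^2$ and $1$. With $e(t)=\frac13\sum_k\|[a,O_k]\sqrt\rho\|_2^2$, it follows that

$$
\kappa\int_0^Te(t)\,dt\le\delta. \tag{12}
$$

*Step 4: entropy growth.* Write $[a,O_kB]=O_k[a,B]+[a,O_k]B$. Lemma 5, Eq. (11) and the inequality $(x+y)^2\le1.01x^2+101y^2$ give

$$
1.07\,\zeta\le1.01\,\|[a,B]\|_2^2+101\,e(t).
$$

Since $\zeta>1/3$, Lemma 4 yields

$$
-\frac d{dt}\ln\zeta\ge s\kappa\big(0.059-300\,e(t)\big).
$$

Integrate, using $\zeta(0)\le1$, the monotonicity of $\zeta$ at the controls, and (12):

$$
-\ln\zeta(T)\ge0.059-300\,s\delta>0.047.
$$

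This contradicts (9). The last assertion of the theorem follows from Markov's inequality with $D=\lfloor100\bar n\rfloor+1$. ∎

The hypotheses are strict inequalities, so the theorem passes to limits of protocols. It therefore covers $\dot\rho=-i[H(t),\rho]+\kappa\mathcal D[a]\rho$ whenever the solution is a limit of Trotter products.

It also covers added steps generated by linear jump operators $ua+va^\dagger$. Up to Gaussian unitaries, such a step is an amplifier, a random displacement or additional loss. The first two are non-cooling, and the third only increases the total loss time.

The dependence on $D$ cannot be removed from Theorem 2.

**Proposition 1.** *For all large $D$, some non-cooling protocol satisfies the hypotheses of Theorem 2 with $\kappa T\ge c\ln D/\ln\ln D$.*

*Proof.* Use the square code and put $\ell=\sqrt\pi$. Choose a smooth increasing diffeomorphism $g$ of $\mathbb R$ with

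$$
g(x+\ell)=g(x)+\ell,\qquad g(\ell/2)=\ell/2,\qquad g(x)=x/2\quad\text{for }|x|\le\ell/4.
$$

The unitary change of variable $q\mapsto g(q)$ commutes with $\mathbf Z$ and $e^{i\ell p}$. It thus fixes the logical qubit and moves the syndrome $(x,y)$ to $(g(x),y)$. Compose it with its analogue in $p$ to obtain a unitary $U$.

One round consists of loss for a time $\tau$, amplification with gain $e^{\kappa\tau}$, and $U$. The first two operations displace $q$ and $p$ by independent centered Gaussians of variance $v=e^{\kappa\tau}-1$ [16].

Start from a smooth syndrome state supported in $|x|,|y|\le\ell/8$ and run $k$ rounds. If no displacement exceeds $\ell/8$, the support returns to this square after each round and the qubit is unchanged. The failure probability is at most $4ke^{-\ell^2/(128v)}$, which is below $10^{-3}$ for $v=c/\ln k$. Hence $\kappa T\ge ck/\ln k$.

Since $U$ is bounded on the domain of $N^{1/2}$, each round multiplies $\langle N\rangle+1$ by at most a constant. By Markov's inequality, we may take $k=\lfloor c\ln D\rfloor$. ∎

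## 7. POSSIBLE IMPLEMENTATIONS

An engineered jump operator is usually realized by coupling to a damped buffer, which is then eliminated adiabatically. That approximation is unnecessary here. Let $b_0$ be the annihilation operator of one physical buffer mode, and consider

$$
\frac{d\rho}{dt}=-i\Big[H+i\sqrt{\gamma/2}\,\big(b_0^\dagger L-L^\dagger b_0\big),\,\rho\Big]+2\gamma\,\mathcal D[b_0]\rho+\kappa\sum_l\mathcal D[a_l]\rho. \tag{13}
$$

**Corollary 2 (One buffer suffices).** *With different constants, Theorem 1 holds for (13) when the buffer starts in the vacuum. Here $\tilde\omega_t$ is a joint state of the syndrome and the buffer, and the decoder discards the buffer.*

*Proof.* The form of $-G$ is closed and sectorial on the domain of $(N+b_0^\dagger b_0)^{1/2}$, so the minimal solution exists as before. Include $b_0$ in $K$, and put $s_0=X_0$ and $w_0=P_0$. The cutoff $\chi$ does not act on the buffer.

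The hatted Hamiltonian is again $\gamma$ times a bilinear expression in the $s_j,w_k$. Linearizing its new term gives $i\gamma(b_0^\dagger b_1-b_1^\dagger b_0)$. We thus obtain the chain of Sec. 3 with $m+1$ sites, damped at site $0$. The proofs of Lemmas 1–3 and Theorem 1 apply to it unchanged. ∎

All dissipation in (13) is ordinary linear damping. Hamiltonian control can therefore protect a qubit exponentially well in two linearly damped modes with suitable rates, while by Theorem 2 it cannot do so in one.

For the square code, each term in (1) is a function of a single quadrature, and the sine in $L$ is of the kind engineered in [3]. The construction has two costs. It needs the Hamiltonian $H$. It also uses the full frequency $2\sqrt\pi$, so it does not retain the lower impedance of [4].

## 8. CONCLUDING REMARKS

A qubit stored in $D$ levels of a lossy oscillator keeps $99.9\%$ fidelity for a time at most $O(\ln D)/\kappa$ under unitary control. With one time-independent engineered channel, whose strength relative to $\kappa$ is polynomial in $D$, this time becomes at least $e^{cD}/\kappa$. The same single channel suffices for multimode GKP codes, however many stabilizers they have. The loss of robustness observed in [4] is therefore not forced by the smaller number of channels.

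Several questions remain open. Theorem 1 does not give convergence from arbitrary initial states, and its constants have not been evaluated at experimental photon numbers. Its energy bound concerns the nearby state $\tilde\rho_t$, and does not control the energy of the exponentially rare remainder. We do not know whether Theorem 2 extends to every fidelity above the classical value $2/3$, or to two modes with equal loss rates.

## APPENDIX

### Proof of Lemma 1

Conjugation by $V^{\pm1/2}$ acts as a fixed linear map on the span of the $b_j,b_j^\dagger$. Let $Y_1,\dots,Y_k$ be elements of this span with bounded coefficients. Their product is a sum of at most $(2m)^k$ words in creation and annihilation operators, and each word shifts $K$ by a fixed amount. For $\psi\in\operatorname{Ran}\Pi$, this gives

$$
\|Y_1\cdots Y_k\psi\|\le C^k\big\|\sqrt{(K+1)\cdots(K+k)}\,\psi\big\|\le C^k\sqrt{k!}\,(M+1)^{(k-1)/2}\|\nu\psi\|, \tag{14}
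$$

where we used $K+j\le j(K+1)$. The case $k=1$ bounds $X_j^\pm$ and $P_j^\pm$. It also bounds $(w_j-P_j)^\pm$, since $\gamma\le r^2$.

Applying (14) to the Taylor series of the sine gives

$$
\|(s_j-X_j)^\pm\psi\|\le\sum_{k\ge3}\frac{C^kr^{k-1}}{\sqrt{k!}}\,\|\nu\psi\|\le Cr^2\|\nu\psi\|.
$$

The series converges both with and without conjugation, and $V^{1/2}$ is closed. This justifies conjugating term by term.

For a product of two factors, multiply their series and use $(k+l)!\le2^{k+l}k!\,l!$. With or without conjugation, (14) bounds its norm on $\operatorname{Ran}\Pi$ by

$$
(M+1)\sum_{k,l\ge1}\frac{C^{k+l}r^{k+l-2}}{\sqrt{k!\,l!}}\le C(M+1).
$$

A single factor is bounded in the same way. ∎

### Proof of Lemma 3

Write $E_B=[\hat B,\chi]\Pi+\chi(\hat B\Pi-B_M)$. For the second term, we have

$$
\hat J\Pi-J_M=(1-\Pi)\hat J\Pi,\qquad \hat G\Pi-G_M=(1-\Pi)\hat G\Pi-\tfrac12\sum_J\Pi\hat J^\dagger(1-\Pi)\hat J\Pi.
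$$

By Lemma 1, $\|\Pi\hat J^\dagger\|\le C(M+1)$ and

$$
\|(1-\Pi)\hat B\Pi V^{-1/2}\|=\|(1-\Pi)V^{-1/2}\hat B^+\Pi\|\le C(M+1)\lambda_-^{-M/2}.
$$

For the first term, let $\psi$ be supported on $K\le M+1$. Since $X_j$ has norm at most $\sqrt{2(k+1)}$ on $K\le k$,

$$
\|\mathbf 1_{|z_j|>z_0}\psi\|\le\Big(\frac{\sqrt\gamma}{z_0}\Big)^{M+1}\|X_j^{M+1}\psi\|\le\Big(\frac{2r}{z_0}\Big)^{M+1}\|\psi\|\le2^{-M}\|\psi\|. \tag{15}
$$

In particular $\|(1-\chi)\Pi\|\le m2^{-M}$.

The commutator $[\hat B,\chi]$ is a finite sum of terms $\varphi(z)Y$. Each $\varphi$ is uniformly bounded and vanishes on $[-z_0,z_0]^m$. Each $Y$ is either the identity or a combination of the $b_j,b_j^\dagger$ with coefficients $O(\gamma^{-1/2})$. Such a $Y$ maps $\operatorname{Ran}\Pi$ into $K\le M+1$ with norm at most $C/\gamma$. By (15), $\|[\hat B,\chi]\Pi\|\le C\gamma^{-1}2^{-M}$.

Since $\|V^{-1/2}\|\le1$ and $r^2/\gamma-2\le M\le r^2/\gamma$, all these terms are $O(e^{-c_1/\gamma})$ for some $c_1>0$. ∎
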